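# THE FASTEST COUPLING FROM THE PAST FOR THE DICKMAN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few updates coupling from the past needs on the Dickman chain $Y_{t+1}=U_{t+1}(1+Y_t)$. Over all co-adapted schemes in which the trajectories started at zero must coalesce, the infimum of the expected number of updates is a constant $\kappa_1=1.75\ldots$. The algorithm of Devroye and Fawzi uses $3.31\ldots$ by the same count. Explicit algorithms with compound Poisson dominating chains approach $\kappa_1$, whereas schemes with a fixed update function stay bounded away from it. The lower bound and the matching algorithms extend to all Vervaat perpetuities.

## 1. Introduction

Let $\beta>0$, and let $U_1,U_2,\ldots$ be independent uniform $[0,1]$ random variables. The Vervaat perpetuity (Vervaat, 1979) is
$$Y=U_1^{1/\beta}+(U_1U_2)^{1/\beta}+(U_1U_2U_3)^{1/\beta}+\cdots .$$
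Its law $\pi$ has mean $\beta$ and is the limit law of the Markov chain
$$Y_{t+1}=U_{t+1}^{1/\beta}(1+Y_t).\tag{1}$$
For $\beta=1$, $\pi$ is the Dickman distribution, familiar from number theory and from the analysis of Quickselect (Hwang and Tsai, 2002). Its density on $[0,1]$ is $e^{-\gamma}$, where $\gamma$ is Euler's constant.

Devroye (2001) and Dassios et al. (2019) gave exact samplers for $\pi$ based on rejection and on a renewal representation, respectively. Another line of work applies coupling from the past (Propp and Wilson, 1996) to (1), in its dominated form (Kendall and Møller, 2000). It includes Kendall and Thönnes (2004), Fill and Huber (2010), Devroye and Fawzi (2010) and Cloud and Huber (2017). For the Dickman distribution, Fill and Huber compose $6.07\ldots$ random updates on average. Devroye and Fawzi use a Poisson dominating chain and take $2.31\ldots$ backward steps. They compose one update more than they take steps, so $3.31\ldots$ on average.

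We ask where this sequence of improvements ends. We allow any dominating process, any test for coalescence, and any update rule that does not look into the future. We require only that the chain be (1) and that its trajectories from the bottom state $0$ coalesce. We find explicit numbers $q_n$ such that the number $N$ of updates always satisfies
$$\mathbb P\{N>n\}\ge q_n\qquad(n\ge0),$$
and a sequence of algorithms that attains all these bounds, and their sum $\kappa_\beta$, in the limit. For the Dickman distribution, $1.75<\kappa_1<1.76$, and the $m$-th algorithm has $\mathbb E N\le\kappa_1m/(m-1)$ for $m\ge2$. Its update function depends on the current state of the dominating chain. We prove that for $\beta=1$ a fixed update function, as used by Fill and Huber and by Devroye and Fawzi, cannot approach $\kappa_1$.

The total variation bound is not sharp here, so we have to find the fastest co-adapted coupling of (1). The relevance of such couplings to perfect simulation was pointed out by Burdzy and Kendall (2000). Rogers (1999) found the fastest one for random walks with unimodal steps, and Kendall et al. (2024) extended his result to finite activity Lévy processes with unimodal jumps. The optimal step is the anti-monotonic coupling of McCann (1999). Those proofs work with concave functions of $|x-y|$ and rely on translation invariance, which (1) lacks. We show that the same step is optimal for a class of state-dependent unimodal chains, by finding a larger class of costs that dynamic programming preserves.

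## 2. The lower bound

**Preliminaries.** Let $P$ be a Markov kernel. Several chains with kernel $P$ are *co-adapted* if they are adapted to one filtration $(\mathcal F_t)$ and each satisfies $\mathbb P\{X_{t+1}\in\cdot\mid\mathcal F_t\}=P(X_t,\cdot)$.

A *scheme* for (1) consists of an infinite set $\mathcal N$ of positive integers, co-adapted chains $(X^n_t)_{-n\le t\le0}$ with $X^n_{-n}=0$ for $n\in\mathcal N$, and an $\mathcal N$-valued random variable $N$ such that
$$X_0^k=X_0^N\qquad\text{for all }k\in\mathcal N,\ k\ge N.$$
We call $N$ the number of updates. Nothing is assumed about how $N$ is detected. The algorithms of Fill and Huber and of Devroye and Fawzi are schemes with $\mathcal N=\{1,2,\ldots\}$. That of Cloud and Huber is a scheme in which $\mathcal N$ marks the starts of the successive blocks.

**The fastest coupling.** A function $g\ge0$ on an interval is quasi-concave if every set $\{g>l\}$ is an interval, possibly empty. Let $P$ be a kernel on an interval with a jointly measurable density $p(x,z)$. We call $P$ *unimodal* if

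(a) for $x<y$, there is a $c$ such that $p(x,z)\ge p(y,z)$ for $z<c$ and $p(x,z)\le p(y,z)$ for $z>c$;

(b) the functions $x\mapsto p(x,z)$ and $x\mapsto P(x,I)$ are quasi-concave for every point $z$ and every interval $I$.

The chain (1) is unimodal. Indeed, $p(x,z)=\beta z^{\beta-1}(1+x)^{-\beta}\mathbb 1_{0<z\le1+x}$, and for $0\le s<t$,
$$P(x,[s,t])=\frac{\min(t,1+x)^\beta-\min(s,1+x)^\beta}{(1+x)^\beta}$$
is nondecreasing in $x$ while $1+x\le t$ and nonincreasing afterwards.

Put $d_1(x,y)=\frac12\int|p(x,z)-p(y,z)|\,dz$. For $x\le y$, the *anti-monotonic coupling* $(X',Y')$ of $P(x,\cdot)$ and $P(y,\cdot)$ is as follows. With probability $1-d_1(x,y)$, $X'=Y'$ has density proportional to $\min(p(x,\cdot),p(y,\cdot))$. Otherwise $X'=Q_+(1-V)$ and $Y'=Q_-(V)$, where $V$ is uniform and $Q_\pm$ are the quantile functions of the normalized positive and negative parts of $p(x,\cdot)-p(y,\cdot)$. For $x>y$, exchange the roles.

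By (a), the second case produces intervals $[X',Y']$ that contain $c$ and grow with $V$. Consequently, for every interval $I$,
$$\mathbb E|\mathbb 1_I(X')-\mathbb 1_I(Y')|=|P(x,I)-P(y,I)|.\tag{2}$$
To see this, suppose that only $X'$ lies in $I$ when $V=v_1$, and only $Y'$ when $V=v_2$. If $v_1<v_2$, then $X'(v_1)\le Y'(v_1)\le Y'(v_2)$ forces $Y'(v_1)\in I$, a contradiction. The case $v_2<v_1$ is symmetric. So $\mathbb 1_I(X')-\mathbb 1_I(Y')$ never changes sign, which gives (2). An equivalent identity appears in Kendall et al. (2024, Section 2.4).

Define $d_{n+1}(x,y)=\mathbb E\,d_n(X',Y')$. Thus $d_n(x,y)$ is the probability that chains from $x$ and $y$ are still apart after $n$ anti-monotonic steps.

**Theorem 1.** *Let $P$ be unimodal and $n\ge1$. Then $d_n$ satisfies the triangle inequality, and any two co-adapted chains with kernel $P$ satisfy*
$$\mathbb P\{X_n\ne Y_n\mid\mathcal F_0\}\ge d_n(X_0,Y_0).$$

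*Proof.* We show by induction that
$$d_n(x,y)=\int|g_\omega(x)-g_\omega(y)|\,\mu(d\omega)\tag{3}$$
for some $\sigma$-finite measure $\mu$ and some jointly measurable family of quasi-concave functions $g_\omega\ge0$. For $n=1$ this follows from (b). Given (3), let $I_{\omega,l}$ be the interval $\{g_\omega>l\}$. Then
$$d_n(x,y)=\int\!\!\int_0^\infty|\mathbb 1_{I_{\omega,l}}(x)-\mathbb 1_{I_{\omega,l}}(y)|\,dl\,\mu(d\omega).$$
Hence every coupling $(A,B)$ of $P(x,\cdot)$ and $P(y,\cdot)$ satisfies
$$\mathbb E\,d_n(A,B)\ge\int\!\!\int_0^\infty|P(x,I_{\omega,l})-P(y,I_{\omega,l})|\,dl\,\mu(d\omega).\tag{4}$$
By (2), the anti-monotonic coupling gives equality, so the right side is $d_{n+1}(x,y)$. By (b), it is again of the form (3). This completes the induction, and (3) implies the triangle inequality.

For co-adapted chains, $\mathbb P\{X_n\ne Y_n\mid\mathcal F_{n-1}\}\ge d_1(X_{n-1},Y_{n-1})$, and (4) gives
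$$\mathbb E\{d_k(X_{t+1},Y_{t+1})\mid\mathcal F_t\}\ge d_{k+1}(X_t,Y_t).$$
Iterating proves the theorem. □

*Remark.* The passage from $I$ to the level sets of $P(\cdot,I)$ is the operation behind the dual chains of Diaconis and Fill (1990) and the evolving sets of Morris and Peres (2005).

**Application to perpetuities.** From now on $P$ is the kernel of (1). For $0\le x\le y$ and $0<u<1$, define
$$\phi_y(x,u)=(1+y)\min\Big\{u,\ \frac{a(1-u)}{1-a}\Big\}^{1/\beta},\qquad a=\Big(\frac{1+x}{1+y}\Big)^\beta,\tag{5}$$
with the convention $\phi_y(y,u)=(1+y)u^{1/\beta}$. The minimum is a tent-shaped function of $u$ that maps the uniform law on $[0,1]$ to the uniform law on $[0,a]$. Thus $\phi_y(x,U)$ has law $P(x,\cdot)$.

We have $\phi_y(x,u)=\phi_y(y,u)$ exactly when $u\le a=1-d_1(x,y)$. For $u>a$, the first function decreases in $u$ and the second increases. So $(\phi_y(x,U),\phi_y(y,U))$ is the anti-monotonic coupling. Note also that $\phi_y(x,u)$ is nondecreasing in $x$.

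For $x\le y$, we have $d_1(x,y)\le-\log a\le\beta(y-x)$, and the coupling satisfies $\mathbb E|Y'-X'|=(y-x)\beta/(\beta+1)$. By induction,
$$d_n(x,y)\le\lambda_n|x-y|,\qquad\lambda_n=\beta\Big(\frac\beta{\beta+1}\Big)^{n-1}.\tag{6}$$
In particular, $d_n$ is continuous. With $Y$ of law $\pi$, set
$$q_0=1,\qquad q_n=\mathbb E\,d_n(0,Y),\qquad\kappa_\beta=\sum_{n\ge0}q_n<\infty .$$

**Theorem 2.** *For every $\beta>0$, every scheme satisfies $\mathbb P\{N>n\}\ge q_n$ for all $n\ge0$. In particular, $\mathbb EN\ge\kappa_\beta$.*

*Proof.* For $n<k$ in $\mathcal N$, Theorem 1 gives
$$\mathbb P\{N>n\}\ge\mathbb P\{X_0^n\ne X_0^k\}\ge\mathbb E\,d_n(0,X^k_{-n}).$$
As $k\to\infty$, $X^k_{-n}$ converges in law to $Y$, and the right side tends to $q_n$. If $n\notin\mathcal N$, then $\mathbb P\{N>n\}$ equals either $1$ or $\mathbb P\{N>n'\}$ for some $n'<n$ in $\mathcal N$. Since $(q_n)$ is nonincreasing, the bound holds here too. □

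**Evaluating the constant.** Let $\beta=1$. By (5), chains at $x<y$ fail to meet in one step with probability $(y-x)/(1+y)$. Given failure,
$$X'=(1+x)(1-W),\qquad Y'-X'=(1+y)W,$$
with $W$ uniform. Let $W_1,W_2,\ldots$ be independent with density $2w$ on $[0,1]$, and define
$$S_k=1+(1-W_k)S_{k-1},\qquad T_k=S_k+W_kT_{k-1},\qquad(S_0,T_0)=(1+x,1+y).$$
The ratio $R_n(x,y)=d_n(x,y)/(y-x)$ satisfies $R_1(x,y)=1/(1+y)$ and $R_{n+1}(x,y)=\mathbb E\{WR_n(X',Y')\}$, with $(X',Y')$ as just displayed. Therefore
$$d_{n+1}(x,y)=(y-x)\,2^{-n}\,\mathbb E\{1/T_n\},\qquad\text{and }T_n\ge2\text{ for }n\ge1.\tag{7}$$

**Proposition 3.** *We have $1.7507<\kappa_1<1.7597$.*

*Proof.* First, $q_1=1-\mathbb E\{1/(1+Y)\}=1-\mathbb P\{Y\le1\}=1-e^{-\gamma}$. Take $S_0=1$, and let $T_0-1$ have law $y\,\pi(dy)$. Let $K$ be independent of everything else, with $\mathbb P\{K=n\}=2^{-n}$ for $n\ge1$, and write $(S,T)=(S_K,T_K)$. By (7),
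$$\kappa_1=2-e^{-\gamma}+\mathbb E\{1/T\},\qquad 2-e^{-\gamma}=1.43854\ldots .$$
The first four moments of $Y$ are $1,\frac32,\frac{17}6,\frac{19}3$, so the first three moments of $T_0$ are $\frac52,\frac{41}6,\frac{61}3$. The pair $(S_{K-1},T_{K-1})$ is an equal mixture of $(1,T_0)$ and $(S,T)$. Hence $\mu_{ij}=\mathbb E\{(S-1)^i(T-1)^j\}$ satisfies
$$\mu_{ij}=\sum_{k=0}^j\binom jk\frac{(k+1)!\,(i+j-k)!}{(i+j+2)!}\Big(\mathbb E\,T_0^k+\mathbb E\{S^{i+j-k}T^k\}\Big).$$
This is a triangular linear system with rational coefficients. Its solution, rounded to five decimals, is

| $ij$ | 10 | 01 | 20 | 11 | 02 | 30 | 21 | 12 | 03 |
|---|---|---|---|---|---|---|---|---|---|
| $\mu_{ij}$ | 0.4 | 2.35 | 0.25455 | 0.84587 | 6.09403 | 0.20861 | 0.51223 | 1.94926 | 17.31600 |

Thus $\mathbb ET=3.35$, $\mathbb ET^2=11.79403\ldots$ and $\mathbb ET^3=43.64809\ldots$. The inequalities $(1-0.58T+0.08T^2)^2\ge0$ and $(T-2)(T-3.75)^2\ge0$ read
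$$1.16-0.4964\,T+0.0928\,T^2-0.0064\,T^3\ \le\ \frac1T\ \le\ \frac{T^2-9.5\,T+29.0625}{28.125}.$$
Taking expectations gives $0.31219<\mathbb E\{1/T\}<0.32113$. □

*Remark.* Theorem 2 is stronger than the total variation bound. After two steps from $0$, the Dickman chain has density $\log(2/\max(1,z))$ on $[0,2]$, where $\pi$ has density $e^{-\gamma}(1-\log\max(1,z))$. The distance between the two laws is $0.153\ldots$, whereas $q_2\ge1/(2\,\mathbb ET_1)=1/6$.

**Fixed update functions.** A scheme has a *fixed update function* if $X^n_{t+1}=f(X^n_t,\xi_{t+1})$ for all $n$ and $t$, where $f$ is measurable, the $\xi_t$ are i.i.d., and $f(x,\xi_t)$ has law $P(x,\cdot)$ for every $x$. Monotonicity is not required.

**Theorem 4.** *Let $\beta=1$. There is a constant $\delta>0$ such that every scheme with a fixed update function has $\mathbb EN\ge\kappa_1+\delta$.*

*Proof.* By Theorem 2, it suffices to bound $\mathbb P\{N>2\}$ away from $q_2$. If $2\notin\mathcal N$, this probability is at least $q_1$, and $q_1>1/4\ge q_2$ by (7). So assume $2\in\mathcal N$.

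Let $F,G$ be copies of the random map $f(\cdot,\xi_0)$ and let $Y$ have law $\pi$, all three independent. Put
$$A=F(0),\quad B=F(Y),\quad C=G(0),\quad A'=G(A),\quad B'=G(B).$$
The law of $X^k_{-2}$ is within $q_{k-2}$ of $\pi$ in total variation. Letting $k\to\infty$ gives
$$\mathbb P\{N>2\}\ge\mathbb P\{A'\ne B'\}\ge\mathbb E\,d_1(A,B)\ge q_2 .$$
Suppose that $\mathbb P\{A'\ne B'\}\to q_2$ along a sequence of update functions. The marginals of $(Y,A,B,C,A',B')$ do not depend on $f$, so we may assume that this vector converges in law. Denote the limit with bars.

We first identify the law of $(\bar Y,\bar A,\bar B)$. The laws of $(Y,A)$ and $(Y,B)$ do not depend on $f$, and $\mathbb E\,d_1(\bar A,\bar B)=q_2$. So for almost every $y$, given $\bar Y=y$, the pair $(\bar A,\bar B)$ is a coupling of $P(0,\cdot)$ and $P(y,\cdot)$ with equality in (4) for $n=1$. The intervals in (4) are then $[z-1,1/l-1)\cap[0,\infty)$. The marginals have no atoms, so by continuity in the endpoints, equality holds for every interval $I=[s,t)$. That is,
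$$\mathbb P\{\bar A\in I,\ \bar B\in I\mid\bar Y=y\}=\min(P(0,I),P(y,I)).$$
The intervals $[0,t)$ give $\bar A\le\bar B$. The other intervals then determine $\mathbb P\{\bar A\ge s,\bar B<t\mid\bar Y=y\}$, and hence the coupling. It must therefore be the anti-monotonic one. By (5), $\Delta(\bar Y,\bar A,\bar B)=0$ almost surely, where
$$\Delta(y,s,t)=\min\big(|t-s|,\ |t-1-y(1-s)|\big).$$

It follows that $\Delta(Y,F(0),F(Y))\to0$ in probability. Now $G$ is a copy of $F$ independent of $(A,B)$, and the laws of $A$ and $B$ are at most $e^\gamma\pi$. So $\Delta(A,C,A')$ and $\Delta(B,C,B')$ also tend to $0$ in probability. Since $\bar C<1$, on the event $\bar A'=\bar B'>1$ we almost surely have
$$1+\bar A(1-\bar C)=1+\bar B(1-\bar C),$$
and so $\bar A=\bar B$. The event $H=\{A'=B'\ge5/4,\ B-A\ge1\}$ is thus given by a closed set that is null for the limit law. Hence $\mathbb P\{H\}\to0$.

Finally, $\mathbb P\{A'=B'\mid A,B\}\le1-d_1(A,B)$ always. On $E=\{A>1/2,\ B>2\}$ we have $B-A\ge1$ and
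$$\mathbb P\{A'=B'<5/4\mid A,B\}\le\frac{5/4}{1+B}\le1-d_1(A,B)-\frac1{4(1+B)}.$$
Therefore
$$\mathbb P\{A'\ne B'\}\ge q_2+\mathbb E\Big\{\frac{\mathbb 1_E}{4(1+B)}\Big\}-\mathbb P\{H\}.$$
The open set defining $E$ has positive probability under the limit law: take $\bar Y>4$, $1/2<\bar A<3/4$ and $\bar B\ne\bar A$. So the middle term has a positive lower limit, a contradiction. □

## 3. The procedure

We return to general $\beta$. The function $\phi_y$ couples every $x\le y$ optimally with the one state $y$. We take for $y$ the current value of a dominating chain that stays close to the stationary chain (1). Letting the update depend on a bounding process is an idea used by Cloud and Huber (2017), who adapt a multigamma coupler to the lower process.

**Defining the dominating chain.** Fix an integer $m\ge1$. On the nonnegative integers, let
$$Z_{t+1}=\big\lfloor(Z_t+m+1)U_{t+1}^{1/\beta}\big\rfloor,$$
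and put
$$D_t=\frac{Z_t+1}m,\qquad M_{t+1}=(1+D_t)U_{t+1}^{1/\beta}.$$
Then $M_t<D_t\le M_t+1/m$. For $\beta=m=1$, $(Z_t)$ is the Poisson chain of Devroye and Fawzi. In general it is irreducible, and moves from $i$ to $k\le i+m$ with probability $c_k/(i+m+1)^\beta$, where $c_k=(k+1)^\beta-k^\beta$.

Set $r_0=1$ and $w_k=0$ for $k<0$, and define recursively
$$w_k=c_kr_k\quad(k\ge0),\qquad k^\beta r_k=w_{k-1}+\cdots+w_{k-m}\quad(k\ge1).\tag{8}$$
Then $w_k=\varepsilon_k(w_{k-1}+\cdots+w_{k-m})$ with $\varepsilon_k=(1+1/k)^\beta-1\downarrow0$. So $w_k$ decays at least geometrically, and $r_k\to0$. Subtracting consecutive equations in (8) gives
$$r_k-r_{k+1}=\frac{w_{k-m}}{(k+1)^\beta},\qquad\text{hence}\qquad r_k=\sum_{i\ge\max(k-m,0)}\frac{w_i}{(i+m+1)^\beta}.$$
Multiplying by $c_k$ shows that the stationary law of $(Z_t)$ is proportional to $(w_k)$. We take $(Z_t,U_t)_{t\in\mathbb Z}$ stationary, with $U_{t+1}$ independent of $\mathcal F_t=\sigma(Z_s,U_s:s\le t)$. By Bayes' formula,
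$$\mathbb P\{Z_{t-1}\ge i\mid Z_t=k\}=\frac{r_{i+m}}{r_k},\qquad i\ge\max(k-m,0).\tag{9}$$
Given the path of $Z$, the variables $(mM_t)^\beta$ are independent and uniform on $[Z_t^\beta,(Z_t+1)^\beta)$. They determine the $U_t$.

It remains to generate $Z_0$. For $\beta=1$, (8) gives $\sum_kw_kz^k=\exp(\sum_{j\le m}z^j/j)$. So $Z_0$ is distributed as $\sum_{j\le m}j\,\Pi_j$, where the $\Pi_j$ are independent Poisson variables with means $1/j$. This is the classical discrete approximation of the Dickman law (Arratia et al., 2003). It has mean $m$, and $\mathbb P\{Z_0=k\}=e^{-H_m}w_k$ with $H_m=\sum_{j\le m}1/j$.

For general $\beta$, summing the recursion for $w_k$ gives
$$\sum_{k\ge K}w_k\le w_{K-1}+\cdots+w_{K-m}\qquad\text{whenever }m\varepsilon_K\le1/2.$$
The normalizing constant is thus enclosed in explicit intervals that shrink to a point. Refining them until each comparison is decided generates $Z_0$ exactly by inversion, in almost surely finite time.

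**The algorithm.** Define $X^n_{-n}=0$ and
$$X^n_{t+1}=\phi_{D_t}(X^n_t,U_{t+1}).$$
By induction, $X^n_t\le M_t<D_t$, so this is well defined. These are co-adapted chains with kernel $P$. Say that a trajectory *touches* if it equals $M_t$ at some time $t\le0$ after its start. Since $X^n_t\le X^k_t\le M_t$ for $k\ge n$, once $X^n$ touches, all chains started earlier have merged with it. Let $N_m$ be the least $n$ for which $X^n$ touches.

One backward pass suffices to find $N_m$. Suppose that a trajectory started from $x\in[0,D_t]$ at time $t$ touches if and only if $x\ge b$, where $b>0$. This holds at $t=0$ with $b=\infty$. A trajectory started from $x$ at time $t-1$ then touches if and only if $\phi_{D_{t-1}}(x,U_t)\ge\min(b,M_t)$. Put
$$v=\Big(\frac{\min(b,M_t)}{1+D_{t-1}}\Big)^\beta\le U_t .$$
By (5), the condition is $a(1-U_t)\ge v(1-a)$, which is equivalent to
$$x\ \ge\ (1+D_{t-1})\Big(\frac v{1-U_t+v}\Big)^{1/\beta}-1.\tag{10}$$
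This gives the following procedure.

> **Vervaat perpetuity simulation with mesh $1/m$**
>
> Generate $Z_0$ with law proportional to $(w_k)$. Set $t=0$ and $b=\infty$.
>
> While $b>0$ do
> - Draw fresh uniform $[0,1]$ variables $V$ and $V'$.
> - Set $M_t=(Z_t^\beta+c_{Z_t}V)^{1/\beta}/m$.
> - Set $Z_{t-1}=\max\{i\ge0:r_{i+m}\ge V'r_{Z_t}\}$.
> - Store $D_{t-1}=(Z_{t-1}+1)/m$ and $U_t=(M_t/(1+D_{t-1}))^\beta$.
> - Replace $b$ by the right side of (10), and $t$ by $t-1$.
>
> Set $X=0$. For $s=t,\ldots,-1$, replace $X$ by $\phi_{D_s}(X,U_{s+1})$.
>
> Return $X$.

**Theorem 5.** *For all $\beta>0$ and $m\ge1$, the procedure halts almost surely, after $N_m$ iterations, and its output has law $\pi$. As $m\to\infty$, $\mathbb P\{N_m>n\}\to q_n$ for every $n$. With $\Lambda=\beta(\beta+1)$,*
$$\kappa_\beta\le\mathbb EN_m\le\frac{m\kappa_\beta+\beta\Lambda}{m-\Lambda}\qquad(m>\Lambda).$$
*Hence $\kappa_\beta$ is the infimum of $\mathbb EN$ over all schemes. For $\beta=1$ and $m\ge2$, $\mathbb EN_m\le\kappa_1m/(m-1)$.*

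*Proof.* By (9) and the conditional law of the $M_t$, the loop generates the stationary process backwards. By (10), it stops after $N_m$ iterations.

If $Z_{-n+1}<m$, then $M_{-n+1}<1$, and by (5) the chain $X^n$ touches at its first step. Since $Z$ is irreducible and positive recurrent, $N_m<\infty$ almost surely. The output equals $X_0^k$ for all $k\ge N_m$, and $X_0^k$ converges in law to $Y$. So the output has law $\pi$, and the procedure is a scheme. Theorem 2 gives the lower bounds. The upper bounds are proved next. □

**Analysis of running time.** Let $p_n=\mathbb P\{N_m>n\}$. Run a chain forwards from $L_0=0$ by $L_{k+1}=\phi_{D_k}(L_k,U_{k+1})$, and let $\tau$ be the first $k\ge1$ with $L_k=M_k$. By stationarity, $p_n=\mathbb P\{\tau>n\}$. Fix $n\ge1$ and put
$$e_k=\mathbb E\{\mathbb 1_{\tau>k}\,d_{n-k}(L_k,D_k)\},\qquad0\le k<n.$$
Given $\mathcal F_{k-1}$, the pair $(L_k,M_k)$ is the anti-monotonic coupling from $(L_{k-1},D_{k-1})$. Hence $e_{n-1}=p_n$, and for $1\le k<n$,
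$$\mathbb E\{\mathbb 1_{\tau>k}\,d_{n-k}(L_k,M_k)\}=\mathbb E\{\mathbb 1_{\tau>k-1}\,d_{n-k}(L_k,M_k)\}=e_{k-1}.$$
The triangle inequality of Theorem 1 bounds $e_k-e_{k-1}$ by the effect of rounding $M_k$ up to $D_k$. Summing over $k$,
$$p_n\le\mathbb E\,d_n(0,D_0)+\sum_{k=1}^{n-1}\mathbb E\{\mathbb 1_{\tau>k}\,d_{n-k}(M_k,D_k)\}.\tag{11}$$

The variable $Y=\sum_{j\ge0}(U_0U_{-1}\cdots U_{-j})^{1/\beta}$ has law $\pi$. Iterating $D_t\ge(1+D_{t-1})U_t^{1/\beta}$ shows that $Y\le D_0$. By stationarity,
$$\mathbb ED_0\le\frac\beta{\beta+1}(1+\mathbb ED_0)+\frac1m,$$
so $\mathbb E\{D_0-Y\}\le(\beta+1)/m$. Applying (6) in (11), we obtain
$$p_n\le q_n+\frac1m\Big(\beta\lambda_n+\sum_{k=0}^{n-1}p_k\lambda_{n-k}\Big).$$
In particular $p_n\to q_n$ as $m\to\infty$. Since $\sum_n\lambda_n=\Lambda$, every partial sum $\sigma$ of $\sum_{n\ge0}p_n$ satisfies $\sigma\le\kappa_\beta+\Lambda(\beta+\sigma)/m$. This is the general bound of Theorem 5.

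Now let $\beta=1$, so that $\mathbb E\{D_0-Y\}=1/m$. By (7), $d_j(x,y)\le2^{-j}|x-y|$ whenever $j\ge2$ or $\max(x,y)\ge1$. On $\{\tau>k\}$ with $k\ge1$, we have $M_k>1+L_{k-1}\ge1$. So for $n\ge2$, (11) gives
$$p_n\le q_n+\frac1m\sum_{k=0}^{n-1}2^{k-n}p_k .$$
The same holds for $n=1$. Indeed, $w_0=\cdots=w_{m-1}=1$ and $H_m\le\log m+\gamma+1/(2m)$, so
$$p_1=\mathbb P\{Z_0\ge m\}=1-me^{-H_m}\le q_1+\frac1{2m}.$$
Summing yields $\sigma\le\kappa_1+\sigma/m$, which completes the proof of Theorem 5.

**Comparison with other methods.** For the Dickman distribution, the expected numbers of updates are as follows.

| Method | $\mathbb EN$ |
|---|---|
| Fill and Huber (2010) | $6.07\ldots$ |
| Devroye and Fawzi (2010) | $3.31\ldots$ |
| The procedure above, $m=50$ | less than $1.80$ |
| Infimum over all schemes | $\kappa_1=1.75\ldots$ |

One may prefer to count reversed steps of the dominating chain, as Devroye and Fawzi do. When $Z_0<m$, our procedure can return $M_0$ without a reversed step. It then takes $\mathbb EN_m-me^{-H_m}$ reversed steps on average. For $m=50$ this is less than $1.24$, against their $2.31\ldots$.

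Each iteration uses two uniforms, a bounded number of arithmetic operations and one search in the table $(r_k)$, which can be extended on demand and reused between samples. The table grows with $m$, and our theorems concern the number of updates rather than machine time. They do not constrain samplers that are not schemes for (1), such as those of Devroye (2001) and Dassios et al. (2019).

*Remark.* The proof of Theorem 4 uses compactness and gives no value of $\delta$. The exact optimum among fixed update functions remains open.
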